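# Self-testing guarantees on the probability of error of majority-voting classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract:** Carè, Campi, Ramponi, Garatti and Cobbenhagen bounded the probability of error of a data-dependent weighted majority vote in terms of the average guarantee of its members, an additive slack and an agreement index. We improve their theorem in two ways. First, under the same assumptions, we give a smaller bound and show that it is attained. Second, for classifiers that have support points, such as the Guaranteed Error Machine (GEM), we show that the majority can be certified directly. Up to a margin and a lower-order remainder, its error is at most the fraction of training points that are support points for a majority of the pool. No validation set is used, the pool can be infinite, and the weights can depend on the data. For GEM, the same counts estimate the error at all levels of agreement, at an inverse-logarithmic rate that we prove to be optimal over the class of pools considered.

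**Keywords:** Classification, Majority voting, Sample compression, Scenario approach, PAC-Bayes bounds.

## 1. INTRODUCTION

In supervised classification, $N$ labelled examples are used to build a map $\widehat y$ that predicts a label $y\in\{0,1\}$ from a feature vector $x$. When mistakes are costly, $\widehat y$ must come with a certificate on its probability of error $\mathrm{PE}(\widehat y)$, preferably one that sets no data aside.

The Guaranteed Error Machine (GEM) of Campi [2010] provides such a certificate. It is determined by some of the training points, called *support points*, and their number divided by $N$ is an accurate estimate of its error. In this sense GEM is *self-testing*.

Different initialisations of GEM give different classifiers, which can be combined by a weighted vote. Carè et al. [2020] asked which guarantees the vote inherits. Suppose that each classifier $c$ has an error threshold $\widehat\epsilon_c$, valid with confidence $1-\beta$, and that the data-dependent weights are at most $\bar\kappa$ times some fixed reference weights. Their main result, Theorem 4, states that

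$$\mathrm{PE}(\widehat y_*)\le \frac{\mathbb E_C[\widehat\epsilon_c]+\varrho}{A}\quad\text{with confidence } 1-\frac{\bar\kappa\beta}{\varrho}. \tag{1}$$

Here $\widehat y_*$ is the majority classifier, $\mathbb E_C$ is the weighted average, and $A$ is the smallest weight of a winning majority. The right-hand side of (1) always exceeds the average threshold, so it cannot reveal a benefit of voting. The same authors proposed, as future work, to detect favourable situations from the support points. That is the main problem addressed here.

### 1.1 Contribution and structure of the paper

Section 2 gives the definitions and two lemmas on support points. Section 3 replaces (1) by an attained bound under unchanged assumptions (Theorem 1 and Proposition 1). It follows that individual guarantees alone cannot remove the factor $1/A$.

Section 4 contains the main result, Theorem 2. Let $s_i$ be the weight of the classifiers for which the $i$-th training point is a support point, and let $\bar k=\sum_i s_i$ be the average number of support points. With the standard thresholds, (1) is at least $\bar k/(AN)$. We prove that

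$$\mathrm{PE}(\widehat y_*)\le \frac{\#\{i: s_i\ge A-\gamma\}}{N}+\frac{120}{A}\,\frac{\bar k}{N}\Big(\frac{\Lambda_1}{\bar k}\Big)^{\gamma/14} \tag{2}$$

for every margin $\gamma\in(0,A]$, provided that $\bar k>\Lambda_1$. The term $\Lambda_1$ is logarithmic in $\bar\kappa$, in $N$ and in the inverse failure probability. The size of the pool does not appear, and $\bar k$ can be proportional to $N$. Theorem 2 also gives a form suited to numerical use, and an estimate of the error at all levels of agreement. Theorem 3 shows that the rate of this estimate is optimal, and its construction shows that the margin in (2) cannot be dropped.

### 1.2 Existing literature and related research

For one compression scheme, Campi and Garatti [2023] bound the risk from above and below in terms of the number of support points. See Calafiore [2026], Garatti and Campi [2026] and Paccagnan and Tirlea [2026] for recent developments. A vote can be treated as one large compression scheme, as in da Cunha et al. [2024], but the resulting bound counts the support points of all the voters and is at least $\bar k/N$.

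The closest precedent of our main result is Cobbenhagen et al. [2019], where support points are used to estimate the error of *two* classifiers under consensus. Cobbenhagen et al. [2021] bound the error conditional on the size of the majority.

Margin bounds (Schapire et al. [1998]) and second-order PAC-Bayes bounds (Lacasse et al. [2007], Germain et al. [2015], Masegosa et al. [2020]) can detect that errors cancel. For voters trained on the data, they either pay for the complexity of the voters or use held-out points. The recent bounds of Bastian et al. [2026] also split the sample in this case. To our knowledge, (2) is the first certificate for pools of arbitrary size, all trained on the entire sample, that consists of an empirical majority count and a remainder $o(\bar k/N)$.

Several tools are borrowed. Controlling the fraction of failed guarantees by Markov's inequality appears in Blanchard and Fleuret [2007], and the deterministic step of Theorem 1 is related to the bound of Rüger [1978]; see also Gasparin and Ramdas [2024]. Lemma 2 adapts the comparison of sample sizes of Campi and Garatti [2018, 2023]. Applying PAC-Bayes to tuples of voters comes from the second-order bounds above. We also use classical Fourier smoothing, Le Cam's two-point method, and the parity device of hat-guessing puzzles.

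## 2. PRELIMINARY DEFINITIONS AND RESULTS

Data points $\delta=(x,y)\in\Delta=X\times\{0,1\}$ have an unknown law $\mathbb P_\Delta$. The training set $\mathbb T=(\delta^{(1)},\dots,\delta^{(N)})$, $N\ge2$, is i.i.d. For each $c$ in an index set $C$, an algorithm maps $\mathbb T$ to a classifier $\widehat y_c:X\to\{0,1,\textit{unknown}\}$. It misclassifies $\delta$ if $\widehat y_c(x)=1-y$, and $\mathrm{PE}(\widehat y_c)$ is the probability of this event. All maps are assumed jointly measurable.

The voting weights are a probability measure $\mathbb P_C$ on $C$, which may depend on $\mathbb T$. The *majority classifier* $\widehat y_*(x)$ returns the label in $\{0,1\}$ with the larger weight, with ties resolved as $0$. We denote the winning weight by $A_x$ and set $A=\inf_x A_x$, assumed positive. Without *unknown*s, $A\ge1/2$. Whenever $\widehat y_*$ errs at $\delta$, classifiers of total weight $A_x\ge A$ err there too.

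Throughout, $\bar{\mathbb P}_C$ is a reference probability measure on $C$ that does not depend on $\mathbb T$.

*Definition 1.* (Support rule). A *support rule* is a pair of maps assigning to each finite $S\subseteq\Delta$ sets $\sigma(S)\subseteq S$ and $W(S)\subseteq\Delta$ such that, for all $B\subseteq S$,

$$\sigma(S)=B\iff \sigma(B)=B\ \text{ and }\ (S\setminus B)\cap W(B)=\emptyset. \tag{3}$$

The elements of $\sigma(S)$ are the *support points*. ⋆

One can think of $W(B)$ as the set of points that would force a change of the support $B$. Property (3) expresses the preference and non-associativity properties of Campi and Garatti [2023]. It immediately implies

$$\sigma(S)\subseteq B\subseteq S\ \Longrightarrow\ \sigma(B)=\sigma(S). \tag{4}$$

**Lemma 1.** If $(\sigma_l,W_l)$, $l=1,\dots,j$, are support rules, then so is

$$\sigma(S)=\bigcup_l\sigma_l(S),\qquad W(S)=\bigcup_l W_l(\sigma_l(S)).$$

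Moreover, $W(\sigma(S))=W(S)$.

*Proof.* Let $\sigma(S)=B$. By (4), $\sigma_l(B)=\sigma_l(S)$ for all $l$, so $\sigma(B)=B$ and $W(B)=W(S)$. By (3), $S\setminus B$ avoids every $W_l(\sigma_l(S))$, and hence avoids $W(B)$.

Conversely, suppose that $\sigma(B)=B$ and that $S\setminus B$ avoids $W(B)$. Put $B_l=\sigma_l(B)$. Then $\sigma_l(B_l)=B_l$, and both $B\setminus B_l$ and $S\setminus B$ avoid $W_l(B_l)$. Thus $\sigma_l(S)=B_l$ for all $l$, and $\sigma(S)=B$. □

When $\mathbb P_\Delta$ has no atoms, sampled points are almost surely distinct, and we regard $\mathbb T$ as a set.

**Lemma 2.** Let $\mathbb P_\Delta$ have no atoms. For a support rule, put $\widehat k=|\sigma(\mathbb T)|$ and $V=\mathbb P_\Delta(W(\sigma(\mathbb T)))$. Then

$$\mathbb E_{\Delta^N}\Big[\exp\big((\sqrt{NV}-\sqrt{\widehat k})^2\big)\Big]\le e(N+1).$$

*Proof.* For a set $B$ of $l$ independent points, let $\mu_l$ be the law of $\mathbb P_\Delta(W(B))$ restricted to the event $\sigma(B)=B$. Apply (3) to each $l$-element subset of a sample of size $n$. This shows that the law of $(\widehat k,V)$ for that sample is

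$$\pi_n(l,v)\,\mu_l(\mathrm dv),\qquad \pi_n(l,v)=\binom nl(1-v)^{n-l},\quad 0\le l\le n.$$

For $n\ge1$, define $g_n(l,v)=(N-n)(v-l/n)$. We claim that, for $l\le N$,

$$g_n(l,v)>0\ \Longrightarrow\ \pi_N(l,v)\,e^{g_n(l,v)}\le\pi_n(l,v). \tag{5}$$

We use the recursion $\pi_i=\pi_{i-1}\frac{1-v}{1-l/i}$, valid for $i>l$, and the inequality $1-s\le(1-r)e^{-(s-r)}$, valid for $0\le r\le s\le1$.

If $n<N$, then $g_n>0$ means $v>l/n$, so $l<n$. For $n<i\le N$, the factor in the recursion is at most $\frac{1-v}{1-l/n}\le e^{-(v-l/n)}$. If $n>N$, then $v<l/n$. For $N<i\le n$, the factor is at least $\frac{1-v}{1-l/n}\ge e^{l/n-v}$. Multiplying the factors proves (5) in both cases. Integrating (5) against $\mu_l$ and summing over $l$ gives

$$\mathbb E_{\Delta^N}\big[e^{g_n(\widehat k,V)}\,\mathbb 1\{g_n(\widehat k,V)>0\}\big]\le1. \tag{6}$$

Next, expanding the squares gives, for every integer $t\ge1$,

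$$(\sqrt{Nv}-\sqrt l)^2=g_{t^2}(l,v)+\big(t\sqrt v-\sqrt{Nl}/t\big)^2.$$

The last square is at most $1$ for some $t\le N$. Indeed, if $\sqrt{Nl}\ge N^2\sqrt v$, take $t=N$. Otherwise $\xi=\sqrt{Nl/v}<N^2$, and we choose $t\le N$ with $t(t-1)\le\xi\le t(t+1)$. The square is then $v(t-\xi/t)^2\le1$. Consequently,

$$e^{(\sqrt{Nv}-\sqrt l)^2}\le e\Big(1+\sum_{t=1}^N e^{g_{t^2}}\,\mathbb 1\{g_{t^2}>0\}\Big),$$

and (6) completes the proof. □

## 3. A POOL OF GUARANTEED CLASSIFIERS

This section uses exactly the assumptions behind (1).

*Condition 1.* Each classifier has a threshold $\widehat\epsilon_c=\epsilon_c(\mathbb T)\in[0,1]$ with $\mathbb P_\Delta^N\{\mathrm{PE}(\widehat y_c)>\widehat\epsilon_c\}\le\beta$. Moreover, $\mathbb P_C\le\bar\kappa\bar{\mathbb P}_C$ for every $\mathbb T$. ⋆

Let $Q$ be the nondecreasing quantile function of $\widehat\epsilon_c$ under $\mathbb P_C$. For $\varrho\in(0,1)$, define

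$$\Gamma_\varrho(Q,A)=\max\Big\{p\in[0,1]:\ Ap\le\varrho p+\int_\varrho^1\min\{Q(u),p\}\,\mathrm du\Big\}. \tag{7}$$

**Theorem 1.** Under Condition 1,

$$\mathbb P_\Delta^N\{\mathrm{PE}(\widehat y_*)\le\Gamma_\varrho(Q,A)\}\ge1-\frac{\bar\kappa\beta}{\varrho}.$$

The value $\Gamma_\varrho$ never exceeds the bound in (1), and is strictly smaller whenever that bound is below $1$. If $\varrho<A$, then $\Gamma_\varrho\le\mathbb E_C[\widehat\epsilon_c]/(A-\varrho)$.

*Proof.* Let $C_0=\{c:\mathrm{PE}(\widehat y_c)>\widehat\epsilon_c\}$. By Fubini's theorem, $\mathbb E_{\Delta^N}[\mathbb P_C(C_0)]\le\bar\kappa\,\mathbb E_{\Delta^N}[\bar{\mathbb P}_C(C_0)]\le\bar\kappa\beta$. Hence $\mathbb P_C(C_0)\le\varrho$ with the stated confidence.

On this event, let $p=\mathrm{PE}(\widehat y_*)$. The probability that $\widehat y_c$ and $\widehat y_*$ both err is at most $p$ for every $c$, and at most $\min\{\widehat\epsilon_c,p\}$ for $c\notin C_0$. Its $\mathbb P_C$-average is at least $Ap$. Therefore

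$$Ap\le\mathbb E_C[\min\{\widehat\epsilon_c,p\}]+\int_{C_0}(p-\widehat\epsilon_c)^+\,\mathrm d\mathbb P_C\le\int_0^1\min\{Q,p\}\,\mathrm du+\int_0^\varrho(p-Q)^+\,\mathrm du,$$

because $(p-Q)^+$ is the decreasing rearrangement of $(p-\widehat\epsilon_c)^+$. This is the constraint in (7). The remaining claims follow from $A\Gamma_\varrho\le\varrho\Gamma_\varrho+\mathbb E_C[\widehat\epsilon_c]$ and $\Gamma_\varrho\le1$. □

**Proposition 1.** Let $\bar\kappa\ge1$, $\bar\kappa\beta\le\varrho<1$ and $A_0\in(1/2,1]$. Let $Q$ be a quantile function with values in $[0,1]$ and $p=\Gamma_\varrho(Q,A_0)>0$. There is an instance of Condition 1 whose thresholds have quantile function $Q$ and in which, with probability $\bar\kappa\beta/\varrho$, both $A=A_0$ and $\mathrm{PE}(\widehat y_*)=p$.

*Proof.* Let $x$ be uniform on $[0,1)$, let $y=1$, and let $\bar{\mathbb P}_C$ be uniform on $C=[0,1)^2$. Write $\langle\cdot\rangle$ for the fractional part and put $u_c=\bar\kappa\langle c_1-x^{(1)}\rangle$. Take $\mathbb P_C$ uniform on $\{u_c<1\}$. Set $\widehat\epsilon_c=Q(u_c)$ on this set and $\widehat\epsilon_c=1$ elsewhere.

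Let $f(u)=1$ for $u<\varrho$ and $f(u)=\min\{Q(u)/p,1\}$ otherwise. By (7), $\lambda=A_0/\int_0^1f\le1$. Define $\widehat y_c(x)=0$ if

$$x^{(2)}<\bar\kappa\beta/\varrho,\qquad u_c<1,\qquad x<p,\qquad\langle x/p-c_2\rangle<\lambda f(u_c),$$

and $\widehat y_c(x)=1$ otherwise. When the first two conditions hold, $\mathrm{PE}(\widehat y_c)=p\lambda f(u_c)$. A threshold can therefore fail only if $x^{(2)}<\bar\kappa\beta/\varrho$ and $u_c<\varrho$, which has probability $\beta$.

When $x^{(2)}<\bar\kappa\beta/\varrho$, every $x<p$ receives wrong votes of weight $A_0>1/2$, and every other $x$ is classified correctly by the whole pool. □

Thus a bound based on $(Q,A)$ that is below $\Gamma_\varrho$ at any such pair fails, in some instance, with probability at least $\bar\kappa\beta/\varrho$. For constant thresholds $\epsilon\le A$, the value $p=\epsilon/A$ satisfies the constraint in (7). Removing the factor $1/A$ therefore requires more information than Condition 1 provides.

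*Example 1.* Take $\beta=10^{-4}$, $\bar\kappa=2$, $\varrho=0.02$, $A=1/2$ and $\mathbb E_C[\widehat\epsilon_c]=0.1\%$. At confidence $99\%$, (1) gives $4.2\%$, whereas Theorem 1 gives less than $0.21\%$. ⋆

## 4. A POOL OF SELF-TESTING CLASSIFIERS

The additional information we use is which training points support which classifiers.

*Condition 2.* The law $\mathbb P_\Delta$ has no atoms. Each $c\in C$ has a support rule $(\sigma_c,W_c)$ such that, up to a $\mathbb P_\Delta$-null set, the points misclassified by $\widehat y_c$ lie in $\widehat W_c=W_c(\sigma_c(\mathbb T))$. We call the pool *exact* if, for every $c$, the two sets coincide up to a null set. ⋆

*Remark 1.* Consider the ball-based version of GEM (cf. Carè et al. [2018]), started from a given labelled point. At each step, the *candidates* are the points of $\Delta$ that are neither covered nor already selected and whose label differs from that of the current centre. They are ordered by distance from the centre, with a fixed tie-break. The first candidate in the training set becomes a support point and the next centre. The uncovered part of the open ball reaching it receives the label of the current centre. If the training set has no candidate, all the remaining space receives that label.

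Let $W_c(B)$ contain the candidates that precede the selected point at some step of the run on $B$, together with all candidates of the last step. By induction on the steps, the runs on $B$ and on $S\supseteq B$ coincide exactly when $S\setminus B$ avoids $W_c(B)$. They also coincide when $B=\sigma_c(S)$. This proves (3). If $x$ has a density, spheres are null sets, so $\widehat W_c$ is the error set up to a null set and the pool is exact. ⋆

Define the weights attached to a training point and to a new point by

$$s_i=\mathbb P_C\{c:\delta^{(i)}\in\sigma_c(\mathbb T)\},\qquad w(\delta)=\mathbb P_C\{c:\delta\in\widehat W_c\}.$$

Their tail functions are

$$\widehat F(u)=\tfrac1N\#\{i:s_i\ge u\},\qquad F(u)=\mathbb P_\Delta\{w(\delta)\ge u\}.$$

The function $\widehat F$ is available as soon as the pool is trained. By Condition 2 and Fubini's theorem, $w(\delta)$ is almost surely at least the weight of the wrong votes. Hence

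$$\mathbb P_\Delta\{\widehat y_*(x)\ne y\ \wedge\ A_x\ge a\}\le F(a),\qquad\mathrm{PE}(\widehat y_*)\le F(A). \tag{8}$$

For an exact pool without *unknown*s, the first inequality is an equality for all $a>1/2$.

Let $\bar k=\sum_is_i=\mathbb E_C[|\sigma_c(\mathbb T)|]$ and $\theta=\bar k/N$. For $\alpha\in(0,1)$ and $j\ge1$, put

$$m_j=\mathbb E_\Delta\big[1-(1-w(\delta))^j\big],\qquad\widehat m_j=\frac1N\sum_{i=1}^N\big[1-(1-s_i)^j\big],$$

$$\Lambda_j=j\,\mathrm{KL}(\mathbb P_C\|\bar{\mathbb P}_C)+\ln\frac{e(N+1)j(j+1)}{\alpha},\qquad r_j=2\sqrt{\frac{\widehat m_j\Lambda_j}N}+\frac{\Lambda_j}N,$$

and let $R=\bar k/\Lambda_1$. Here $\mathrm{KL}$ is the Kullback-Leibler divergence. It is at most $\ln\bar\kappa$ when $\mathbb P_C\le\bar\kappa\bar{\mathbb P}_C$, but no such constraint is imposed.

**Theorem 2.** Under Condition 2, with probability at least $1-\alpha$, the following statements hold simultaneously for all $\mathbb P_C$ with finite divergence.

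(a) For all $j\ge1$,

$$\big|\sqrt{m_j}-\sqrt{\widehat m_j}\big|\le\sqrt{\Lambda_j/N}. \tag{9}$$

Moreover, every polynomial $q(u)=q_0+\sum_{j=1}^Jq_j[1-(1-u)^j]$ with $q(u)\ge\mathbb 1\{u\ge A\}$ on $[0,1]$ satisfies

$$\mathrm{PE}(\widehat y_*)\le\frac1N\sum_{i=1}^Nq(s_i)+\sum_{j=1}^J|q_j|\,r_j. \tag{10}$$

(b) If $R>1$, then for all $0<\gamma\le a\le1$,

$$F(a)\le\widehat F(a-\gamma)+\frac{120\,\theta}{a}R^{-\gamma/14}.$$

In particular, (2) holds.

(c) If $R>1$, then

$$\int_0^1u\,|F(u)-\widehat F(u)|\,\mathrm du\le\frac{150\,\theta}{\ln R}.$$

*Proof.* The points that support a majority of the pool need not form a support rule. We therefore work with unions, which do, and then recover $F$ from the moments $m_j$.

*Proof of (a).* For $\mathbf c=(c_1,\dots,c_j)\in C^j$, let

$$\widehat k_{\mathbf c}=\Big|\bigcup_l\sigma_{c_l}(\mathbb T)\Big|,\qquad V_{\mathbf c}=\mathbb P_\Delta\Big(\bigcup_l\widehat W_{c_l}\Big),\qquad H_{\mathbf c}=\Big(\sqrt{NV_{\mathbf c}}-\sqrt{\widehat k_{\mathbf c}}\Big)^2.$$

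Lemmas 1 and 2 give $\mathbb E_{\Delta^N}[e^{H_{\mathbf c}}]\le e(N+1)$. Since $\sum_j1/(j(j+1))=1$, Markov's inequality and a union bound show that, with probability at least $1-\alpha$,

$$\int e^{H_{\mathbf c}}\,\mathrm d\bar{\mathbb P}_C^j\le\frac{e(N+1)j(j+1)}\alpha\quad\text{for all }j\ge1.$$

The rest of the proof takes place on this event, which does not involve $\mathbb P_C$.

The Donsker-Varadhan inequality states that $\int H\,\mathrm d\nu\le\mathrm{KL}(\nu\|\bar\nu)+\ln\int e^H\mathrm d\bar\nu$ for probability measures $\nu,\bar\nu$ and bounded $H$. It gives $\int H_{\mathbf c}\,\mathrm d\mathbb P_C^j\le\Lambda_j$. Independence of the $c_l$ under $\mathbb P_C^j$ gives

$$\int V_{\mathbf c}\,\mathrm d\mathbb P_C^j=m_j,\qquad\int\widehat k_{\mathbf c}\,\mathrm d\mathbb P_C^j=N\widehat m_j.$$

By the Cauchy-Schwarz inequality, $N(\sqrt{m_j}-\sqrt{\widehat m_j})^2\le\int H_{\mathbf c}\,\mathrm d\mathbb P_C^j$, which proves (9). It follows that $|m_j-\widehat m_j|\le r_j$. Together with (8) and $F(A)\le\mathbb E_\Delta[q(w(\delta))]$, this proves (10).

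*A smoothing inequality.* Assume $R>1$, and set $D=F-\widehat F$. We have $\widehat m_j\le j\theta$. We also have $\Lambda_j\le j\Lambda_1$, because $j(j+1)/2\le3^{j-1}$. Thus $r_j\le3j\theta R^{-1/2}$, and in particular $m_1\le4\theta$. Since $m_j-\widehat m_j=j\int_0^1(1-u)^{j-1}D(u)\,\mathrm du$,

$$\Big|\int_0^1(1-u)^lD(u)\,\mathrm du\Big|\le3\theta R^{-1/2}\quad\text{for all }l\ge0.$$

Write $u=1-(1-u)$ and expand $e^{\mathrm i\xi u}$ in powers of $1-u$. For every real $\xi$, this yields

$$\Big|\int_0^1e^{\mathrm i\xi u}\,uD(u)\,\mathrm du\Big|\le6\theta R^{-1/2}e^{|\xi|}.$$

For an integer $n\ge1$ and $\omega>0$, let $\psi(t)=(\sin(\omega t)/(\omega t))^{2n}$. This is the characteristic function of a sum of $2n$ independent uniform variables on $[-\omega,\omega]$. Hence, for every real $u_0$,

$$\Big|\int_0^1\psi(u-u_0)\,uD(u)\,\mathrm du\Big|\le6\theta R^{-1/2}e^{2n\omega}. \tag{11}$$

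For $|t|\le t_0=\sqrt{3/n}/\omega$, we have $\psi(t)\ge(1-\omega^2t^2/6)^{2n}\ge1-n\omega^2t^2/3$. Therefore

$$\int_{-t_0}^{t_0}\psi\ge\frac4{\omega\sqrt{3n}},\qquad0\le\psi(t)\le\min\{1,|\omega t|^{-2n}\}. \tag{12}$$

*Proof of (b).* Let $n=\lfloor\gamma\ln R/28\rfloor$. If $n=0$, then $120R^{-\gamma/14}\ge120e^{-2}>4$, and the claim follows from $F(a)\le m_1/a\le4\theta/a$.

Otherwise take $\omega=2e/\gamma$ and $u_0=a-\gamma/2$. Then $t_0\le\gamma/2$, and (12) gives

$$I:=\int_{-\gamma/2}^{\gamma/2}\psi\ge\frac{0.42\,\gamma}{\sqrt n},\qquad\int_{|t|>\gamma/2}\psi\le\frac{\gamma e^{-2n}}{2n-1}.$$

On $[a-\gamma,a]$, monotonicity gives $D(u)\ge F(a)-\widehat F(a-\gamma)$. Elsewhere, $uD(u)\ge-u\widehat F(u)\ge-\theta$. By (11) and the symmetry of $\psi$,

$$u_0I\,\big[F(a)-\widehat F(a-\gamma)\big]\le6\theta R^{-1/2}e^{4en/\gamma}+\frac{\theta\gamma e^{-2n}}{2n-1}.$$

Now use $u_0\ge a/2$, $R^{-1/2}\le e^{-14n/\gamma}$, $\sqrt n/\gamma\le e^{n/\gamma-1}$, $4e+1\le12$ and $\sqrt n\le 2n-1$. We obtain

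$$F(a)-\widehat F(a-\gamma)\le\frac\theta{0.21\,a}\Big(\frac6ee^{-2n/\gamma}+e^{-2n}\Big)\le\frac{16\,\theta}ae^{-2n}.$$

Finally, $e^{-2n}\le e^2R^{-\gamma/14}$ and $16e^2<120$.

*Proof of (c).* Take $n=2$, $\omega=(\ln R)/10$ and $\phi=\psi/\int\psi$. By (12), $\int\psi\ge1.6/\omega$ and $\int|t|\psi(t)\,\mathrm dt\le2/\omega^2$. Hence $\int|t|\phi(t)\,\mathrm dt\le1.25/\omega$.

Let $G(u)=uD(u)$ on $[0,1]$ and $G=0$ elsewhere. The function $u\mapsto u\,\mathbb 1\{0\le u\le s\}$ has total variation $2s$ on $\mathbb R$. Averaging over $s=w(\delta)$ and over $s=s_i$ shows that $G$ has total variation at most $2(m_1+\theta)\le10\theta$. Therefore $\|G-G(\cdot-t)\|_1\le10\theta|t|$, and

$$\|G-G*\phi\|_1\le12.5\,\theta/\omega.$$

Since $R^{-1/2}=e^{-5\omega}$, (11) gives

$$\|G*\phi\|_\infty\le3.75\,\theta\,\omega e^{-\omega}\le2.1\,\theta/\omega.$$

Adding the two estimates, $\int_0^1|G|\le15\theta/\omega=150\theta/\ln R$. □

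The thresholds of Campi and Garatti [2023] satisfy $\widehat\epsilon_c\ge|\sigma_c(\mathbb T)|/N$, so with them (1) is at least $\theta/A$. For fixed $A$ and $R\to\infty$, the choice $\gamma=(\ln R)^{-1/2}$ makes the margin in (2) vanish and the remainder $o(\theta)$. Since $\widehat F(A-\gamma)\le\theta/(A-\gamma)$, the bound (2) is asymptotically never worse than (1).

It can also be better by an unbounded factor. If there are no *unknown*s and no training point supports more than a third of the pool, then (2) certifies $\mathrm{PE}(\widehat y_*)=o(\theta)$. For an exact pool, (9) shows that the average member has error $(1+o(1))\theta$.

*Remark 2.* In the simulations of Carè et al. [2020], classifier $c$ starts from the training point $\delta^{(c)}$. Theorem 2 covers this case when $\Lambda_j$ is replaced by $(\sqrt{\Lambda_j}+\sqrt j)^2$.

To see this, fix $\mathbf c\in C^j$ and condition on the set $T_0$ of its at most $j$ starting points. Let $(\sigma,W)$ be the corresponding union rule. By (3) and (4), the maps $S\mapsto\sigma(S\cup T_0)\setminus T_0$ and $B\mapsto W(\sigma(B\cup T_0))$ form a support rule on $\Delta\setminus T_0$. Lemma 2, and hence the Donsker-Varadhan step, applies to the remaining i.i.d. points. Restoring $T_0$ increases each of $\sqrt{NV_{\mathbf c}}$ and $\sqrt{\widehat k_{\mathbf c}}$ by at most $\sqrt j$, so Minkowski's inequality gives the modified (9). The relation $\Lambda_j\le j\Lambda_1$ is preserved, and the rest of the proof is unchanged. ⋆

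A single classifier estimates its own error with relative accuracy of order $R^{-1/2}$, whereas Theorem 2(c) gives only $1/\ln R$. The next result shows that this loss is unavoidable. Call $(\mathbb 1\{\delta^{(i)}\in\sigma_c(\mathbb T)\})_{i,c}$ the *support matrix*.

**Theorem 3.** Let $k,b,d$ be integers with $50\le k\le N/2$, $b\ge2$, $d\ge1$ and $b^d\ge k^3$. There are a law $\mathbb P_\Delta$ and two exact pools, each with $M\le3d(b-1)$ equally weighted classifiers and no *unknown*s, with the following property. For any estimator $\widetilde F$ computed from the support matrix, one of the pools satisfies, with probability at least $1/5$,

$$\frac k6\le\bar k\le\frac{3k}2\qquad\text{and}\qquad\int_0^1u\,|F(u)-\widetilde F(u)|\,\mathrm du\ge\frac k{7MN}.$$

*Proof.* Let $x$ be uniform on $[0,1)$ and $y=1$. Put $p=k/N$, and call $x$ *active* if $x<p$. By dividing $[0,p)$ into equal intervals, assign to each active $x$ an *address* $z(x)\in\{1,\dots,b\}^d$ and a *key* $\rho(x)\in\{0,1\}^d$ with an even number of ones, so that the pair is uniformly distributed.

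For a finite set $S$, let $n_j(x,S)$ count its active points with label $1$ whose address first differs from $z(x)$ at position $j$. Define a vector $g(x,S)\in\{0,1\}^d$ by

$$\text{pool I: }\ g_j=\rho_j(x),\qquad\quad\text{pool II: }\ g_j=\rho_j(x)+n_j(x,S)\pmod2.$$

In either pool, classifier $c=(j,t)\in\{1,\dots,d\}\times\{1,\dots,b\}$ returns $0$ at an active $x$ if $z_j(x)\ne t$ or $g_j=1$. It returns $1$ in all other cases. Add classifiers that always return $1$ until the pool has $M=2d(b-1)+2\lceil d/2\rceil-1$ members. Note that $db\le M\le3d(b-1)$.

*The pools are exact.* Let $W_c(S)$ be the error set of classifier $c$ trained on $S$, and put $\sigma_c(S)=S\cap W_c(S)$. For $c=(j,t)$, let $U_c$ be the set of active points with label $1$ and $z_j\ne t$. For a constant classifier, let $U_c=\emptyset$. The set $W_c(S)$ contains $U_c$ and depends on $S$ only through $S\cap U_c$. Either side of (3) thus implies $S\cap U_c=B\cap U_c$, and hence $W_c(S)=W_c(B)$. The other side of (3) and exactness follow.

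At an active point with label $1$, the wrong votes have weight $(d(b-1)+|g|)/M\ge1/3$, where $|g|=\sum_jg_j$. At an inactive point they have weight $0$.

*The support matrices have the same law.* Let $L$ be the number of active training points. Let $\mathcal G$ be the event that $L$ is odd, $|L-k|\le k/2$, and the active training points have distinct addresses. The first requirement has probability $(1-(1-2p)^N)/2\ge0.49$. The second fails with probability at most $4/k\le0.08$, by Chebyshev's inequality. The third fails with probability at most $k^2/(2b^d)\le0.01$. Hence $\mathcal G$ has probability at least $0.4$, and on it $k/6\le L/3\le\bar k\le L\le3k/2$.

Condition on which training points are active and on their addresses, and assume $\mathcal G$. At an active training point, $\sum_jn_j=L-1$ is even. In both pools, the vectors $g$ at these points are therefore independent and uniform among vectors of even weight. The two support matrices have the same conditional law.

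*The functions $F$ differ.* At a new active point, $g$ is uniform among even vectors in pool I. The same holds in pool II if the address occurs in $\mathbb T$. For any other address, $\sum_jn_j=L$, so $g$ is uniform among odd vectors in pool II. For $l=1,\dots,d$, we have $\sum_{i\ge l}(-1)^i\binom di=(-1)^l\binom{d-1}{l-1}$. Consequently,

$$|F_{\rm I}(u)-F_{\rm II}(u)|=p\Big(1-\frac L{b^d}\Big)2^{1-d}\binom{d-1}{l-1}\quad\text{if }\ l-1<Mu-d(b-1)\le l.$$

These intervals have length $1/M$ and lie in $[1/3,1]$. Summing over $l$ gives

$$\int_0^1u\,|F_{\rm I}-F_{\rm II}|\,\mathrm du\ge\frac{0.99\,p}{3M}>\frac{2p}{7M}.$$

Under the conditioning, $F_{\rm I}$ and $F_{\rm II}$ are fixed and $\widetilde F$ has the same law in both pools. By the triangle inequality, the two conditional probabilities of an error of at least $p/(7M)$ sum to at least $1$. Integrating over $\mathcal G$ proves the claim. □

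With $b=2$ and $d=\lceil3\log_2k\rceil$, the lower bound has order $\theta/\ln\bar k$. This matches Theorem 2(c), up to an absolute constant, whenever $\bar k\ge\Lambda_1^2$.

With $d=1$ and $b=k^3$, pool II satisfies $\widehat F(1/2)=0$ and $\mathrm{PE}(\widehat y_*)\ge0.99\,k/N$ on $\mathcal G$. A bound of the form (2) with no margin and a remainder $o(\theta)$ is therefore false.

*Example 2.* (Numerical example). The constants in parts (b) and (c) are large, and those statements serve to establish rates. Numerical certificates should be computed from (10).

Take $N=10^6$, $\alpha=0.01$, $A=1/2$ and $\mathbb P_C\le2\bar{\mathbb P}_C$. Suppose that the observed $s_i$ have mean $0.1$ and variance $0.005$. Then $\widehat m_1=0.1$, $\widehat m_2=0.185$, $r_1\le0.00291$ and $r_2\le0.00412$. The polynomial $q(u)=(u-0.1)^2/0.16$ has $q_1=11.25$ and $q_2=-6.25$, so (10) gives

$$\mathrm{PE}(\widehat y_*)\le0.03125+11.25\,r_1+6.25\,r_2<9\%.$$

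With the standard thresholds, (1) exceeds $20\%$. If the pool is exact, (9) also shows that its average member has error above $9.7\%$. The benefit of voting is thus certified with confidence $99\%$ from the training set alone. For small $N$, the terms $r_j$ are large and Theorem 1 can be the better choice. ⋆

## 5. CONCLUSIONS AND FUTURE STUDIES

Individual guarantees yield the attained bound of Theorem 1, in which the agreement factor is unavoidable. Under the stronger Condition 2, the overlap of the support sets certifies the majority itself, for any number of classifiers and for data-dependent weights. The rate $\theta/\ln\bar k$ for estimating $F$ is optimal among estimators based on the support matrix.

The best exponent in (2) for a fixed margin remains open. In addition, the pools in Theorem 3 are not GEM pools, so the geometry of GEM may allow a faster rate than Condition 2 alone.
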